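\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Rd}{\mathbb R^d}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\B}{\mathrm B}
\newcommand{\cL}{\mathcal L}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Degenerate Bellman equations with variable coefficients]{Interior regularity of degenerate Bellman equations with variable coefficients and orthogonally or unitarily invariant diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend W.~Zhou's interior $C^{1,1}$ theorem for degenerate Bellman equations from constant to variable coefficients, with no positive lower bound on the discount factor. The domain is $C^3$ and its defining function is a strict barrier. The coefficients of the controlled diffusion are $C^{1,1}$. In a frame that may vary from point to point, the family of diffusion matrices is invariant under the orthogonal or the unitary group, and their square roots are $C^{1,1}$ near the boundary. For $C^{1,1}$ boundary data and a Lipschitz semiconvex running payoff, the solution is locally semiconvex. Under weak nondegeneracy it is locally $C^{1,1}$, with Hessian of order at most $1/\dist(\cdot,\partial D)$, and this order is attained. With the quaternionic unitary group in place of the other two, even local Lipschitz continuity can fail for polynomial data in a ball.
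\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the interior $C^{1,1}$ regularity of degenerate Bellman equations whose coefficients depend on the space variable. Our starting point is the theorem of Zhou \cite{Z1} for constant coefficients.

Let a controlled diffusion $dx_t=\sigma^{\omega_t}(x_t)\,dw_t+b^{\omega_t}(x_t)\,dt$, started at $x$, run until its exit time $\tau$ from a bounded domain $D\subset\Rd$. Dynamic programming for the value function
\[
v(x)=\sup_{(\omega_t)}\mathbf E\Big[g(x_\tau)e^{-\phi_\tau}+\int_0^\tau f^{\omega_t}(x_t)e^{-\phi_t}dt\Big],\qquad \phi_t=\int_0^tc^{\omega_s}(x_s)\,ds,
\]
leads, with $a^\omega=\frac12\sigma^\omega(\sigma^\omega)^*$, to the Dirichlet problem
\begin{equation}\tag{B}\label{B}
\left\{
\begin{aligned}
\sup_\omega\big[\tr(a^\omega v_{xx})+(b^\omega,v_x)-c^\omega v+f^\omega\big]&=0&&\text{in }D,\\
v&=g&&\text{on }\partial D,
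\end{aligned}\right.
\end{equation}
understood in the viscosity sense \cite{L2,CIL}.

Suppose that $\sigma^\omega,b^\omega,c^\omega$ are constant, that the equation is invariant under orthogonal conjugation of $v_{xx}$, and that $D$ has a $C^3$ defining function which is a strict barrier. Building on Krylov's gradient estimate \cite{K93}, Zhou \cite[Theorem 2.3]{Z1} proved that $v\in C^{1,1}_{loc}(D)$ if $g\in C^{1,1}$, the $f^\omega$ are Lipschitz and semiconvex, and the equation is weakly nondegenerate. In \cite{Z2,Z3} he treated real and complex Monge--Amp\`ere and Hessian equations in flat space, extending results of Bedford and Taylor \cite{BT} and of Trudinger and Urbas \cite{TU}.

Variable coefficients bring a new obstacle. Nearby trajectories can separate exponentially fast, while $\tau$ is unbounded. Lions \cite{L3} compensates for this by a large discount factor. Krylov's global estimates \cite{K89} require $C^{3,1}$ boundary data and structure conditions on the coefficients. The closest result for $C^{1,1}$ data is \cite[Theorem 2.1]{Z0}. There every $a^\omega$ is uniformly nondegenerate along the normal to $\partial D$. In addition, in the directions where $a^\omega$ degenerates, $c^\omega$ must dominate an expression involving the derivatives of $\sigma^\omega$ and $b^\omega$. For Hessian and Monge--Amp\`ere equations on curved backgrounds, second derivative estimates are proved in \cite{Gu,Pl,CTW,CM}, among other works. These concern closed manifolds or rely on a bound for the whole Hessian on the boundary, which $C^{1,1}$ data do not provide.

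We show that invariance alone controls the separation of trajectories. We keep Zhou's barrier assumption and let the coefficients be $C^{1,1}$, with only $c^\omega\ge0$. We require that, in a variable frame, the family of diffusion matrices be orthogonally or unitarily invariant and have $C^{1,1}$ square roots near $\partial D$. Under these hypotheses (Assumptions \ref{a1}--\ref{a3}) we prove the following.
\begin{itemize}
\item If $f^\omega$ and $g$ are Lipschitz, then $v\in C^{0,1}_{loc}(D)\cap C(\bar D)$.
\item If also $g\in C^{1,1}$ and the running payoff is semiconvex, then $v$ is locally semiconvex. Under weak nondegeneracy, $v\in C^{1,1}_{loc}(D)\cap C^{0,1}(\bar D)$. The weighted estimates are the same as for constant coefficients.
\item In the orthogonal case, if the singular diffusion matrices alone give weak nondegeneracy, then $v_{xx}$ is bounded above up to the boundary.
\end{itemize}
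A simple equation covered by these results is
\[
\lambda_{\max}(v_{xx})+(b(x),v_x)+f(x)=0
\]
in the unit ball, for any $b\in C^{1,1}$ with $(b(x),x)\ge0$. The lower order terms need not be invariant, so we also cover degenerate Hessian equations for Riemannian and almost Hermitian structures with a global frame on $D$ (Corollary \ref{cor}).

Two examples mark the limits of the theory. The first shows that the order of growth in the second derivative estimate is attained, a point left open in \cite[Remark 2.3]{Z1}. The second shows that the results fail for the quaternionic unitary group, although it too is transitive on spheres.

Section \ref{s2} contains the statements, and Section \ref{s3} describes the proof. We write $u_x$ and $u_{xx}$ for the gradient and the Hessian, $u_{(\xi)}=(u_x,\xi)$, and $u_{(\xi)(\eta)}=(u_{xx}\xi,\eta)$. A star denotes transposition, and $\|\sigma\|^2=\tr\sigma\sigma^*$. For a matrix $\sigma$ with columns $\sigma_k\in\Rd$, the row vector $u_x^*\sigma$ is denoted by $u_{(\sigma)}$. The space of symmetric $d\times d$ matrices is $\Sd$.

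\section{Statement of main theorems}\label{s2}

Let $d\ge2$ and $K_0\ge1$. Let $D=\{\psi>0\}$ be a bounded domain, where $\psi\in C^3(\Rd)$, $\|\psi\|_{C^3(\bar D)}\le K_0$, and $|\psi_x|\ge1$ on $\partial D$. We treat two cases together.
\begin{itemize}
\item \emph{Real case}: $n=d$, and $G$ is the orthogonal group of $\Rd$.
\item \emph{Complex case}: $\Rd=\mathbb C^n$, $J$ is multiplication by $\sqrt{-1}$, and $G$ is the group of orthogonal matrices commuting with $J$.
\end{itemize}
Let $A$ be a nonempty set. We are given an invertible $d\times d$ matrix $E(x)$, called the frame, $d\times d_1$ matrices $\Sigma^\alpha(x)$ for $\alpha\in A$, and a function $g(x)$, all on $\Rd$. In the complex case $\Sigma^\alpha(\Sigma^\alpha)^*$ is required to commute with $J$. We are also given $\mathbf b^\alpha(x,a)\in\Rd$ and $\mathbf c^\alpha(x,a)\ge0$ on $\Rd\times\Sd$, and $\mathbf f^\alpha(x,a)\in\mathbb R$ on $\bar D\times\Sd$.

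The controls in \eqref{B} are the pairs $\omega=(\alpha,q)\in A\times G$, with
\[
\sigma^\omega(x)=E(x)q\Sigma^\alpha(x),\qquad a^\omega=\tfrac12\sigma^\omega(\sigma^\omega)^*,
\]
\[
(b^\omega,c^\omega,f^\omega)(x)=(\mathbf b^\alpha,\mathbf c^\alpha,\mathbf f^\alpha)(x,a^\omega(x)).
\]
Put $L^\omega u=\tr(a^\omega u_{xx})+(b^\omega,u_x)$.

\begin{assumption}\label{a1}
$L^\omega\psi\le-1$ in $D$ for all $\omega$.
\end{assumption}

\begin{assumption}\label{a2}
The $C^{1,1}$ norms of $E$, $E^{-1}$, $\Sigma^\alpha$, $\mathbf b^\alpha$ and $\mathbf c^\alpha$ are at most $K_0$.
\end{assumption}

\begin{assumption}\label{a3}
On $\mathcal U=\{x\in\Rd:\dist(x,\partial D)<1/K_0\}$, the $C^{1,1}$ norms of $(\Sigma^\alpha(\Sigma^\alpha)^*)^{1/2}$ are at most $K_0$.
\end{assumption}

After enlarging $K_0$, Assumption \ref{a3} follows from Assumption \ref{a2} if near $\partial D$ the matrices $\Sigma^\alpha$ are constant, or are symmetric and nonnegative, or have their nonzero singular values bounded away from zero. In particular it allows the rank to vary. We do not know whether it can be omitted.

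Define, with $\sup\emptyset=0$,
\[
\mu=\inf_{x\in D}\sup_{\alpha}\|\Sigma^\alpha(x)\|^2,\qquad
\mu_0=\inf_{x\in D}\sup\big\{\|\Sigma^\alpha(x)\|^2:\operatorname{rank}\Sigma^\alpha(x)<d\big\}.
\]
Since $G$ is transitive on spheres, $\mu>0$ is the usual weak nondegeneracy condition. Throughout, $K$ and $N$ denote constants depending only on $K_0,d,d_1$ and $D$. They may change from one occurrence to the next.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold, and let the $C^{0,1}$ norms of $\mathbf f^\alpha$ and $g$ be at most $K_0$. Then \eqref{B} has a unique viscosity solution $v\in C(\bar D)$. It is locally Lipschitz in $D$, and almost everywhere
\begin{equation}\label{e1}
|v_{(\xi)}|\le N\Big(|\xi|+\frac{|\psi_{(\xi)}|}{\psi^{1/2}}\Big)\qquad\text{for all }\xi\in\Rd.
\end{equation}
\end{theorem}

\begin{theorem}\label{t2}
In addition to the hypotheses of Theorem \ref{t1}, let $\|g\|_{C^{1,1}}\le K_0$, and let $\mathbf f^\alpha+K_0(|x|^2+\|a\|^2)$ be locally convex in $D\times\Sd$ for every $\alpha$.
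\begin{enumerate}
\item[(i)] We have $v\in C^{0,1}(\bar D)$ and $|v_x|\le N$. For every $\xi\in\Rd$, in the sense of distributions in $D$,
\begin{equation}\label{e2}
v_{(\xi)(\xi)}\ge-N\Big(|\xi|^2+\frac{\psi_{(\xi)}^2}{\psi}\Big).
\end{equation}
\item[(ii)] If $\mu>0$, then $v\in C^{1,1}_{loc}(D)$, and almost everywhere
\begin{equation}\label{e3}
v_{(\xi)(\xi)}\le\frac{N|\xi|^2}{\mu\psi}\qquad\text{for all }\xi\in\Rd.
\end{equation}
Moreover, $v$ is the only function in $C^{1,1}_{loc}(D)\cap C(\bar D)$ that equals $g$ on $\partial D$ and satisfies the equation almost everywhere.
\item[(iii)] In the real case, if $\mu_0>0$, then $v_{xx}\le N\mu_0^{-1}I$ almost everywhere in $D$.
\end{enumerate}
\end{theorem}

\begin{remark}
The setting of \cite{Z1} is the real case with $E=I$, with $\Sigma^\alpha,\mathbf b^\alpha,\mathbf c^\alpha$ constant, and with $\mathbf f^\alpha$ independent of $a$. Indeed, Assumption 2.2 there says that the Hamiltonian is unchanged when $A$ is replaced by $A\times G$. Applying this to the jet $(t\psi_{xx},t\psi_x,0)$ and letting $t\to\infty$ extends the barrier assumption there to all $\omega$. The value function in \cite{Z1} is a uniform vanishing viscosity limit \cite[Section 5]{Z1}, so it is our $v$. Thus the derivative estimates and the solvability statement of \cite[Theorems 2.2 and 2.3]{Z1} are special cases of the above.
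\end{remark}

\begin{theorem}\label{t3}
Let $D$ be the unit ball and $\psi=1-|x|^2$.
\begin{enumerate}
\item[(i)] For $d=2$ there is $g\in C^{1,1}$ such that the solution of $\lambda_{\max}(v_{xx})=0$, $v|_{\partial D}=g$, is smooth in $D$ and $\psi v_{x^1x^1}\to-2$ along a sequence tending to $\partial D$.
\item[(ii)] Let $\Rd=\mathbb H^2$ and replace $G$ by $\mathrm{Sp}(2)$. For every $\gamma\in(0,1)$ there are data satisfying all the other hypotheses of Theorem \ref{t2}(ii) for which $v$ is not H\"older continuous at $0$ with any exponent greater than $\gamma$. In $D$, these data have constant $\sigma^\omega$, linear drift, $c=f=0$, and quadratic $g$.
\end{enumerate}
\end{theorem}

For the application, let $\Gamma^1,\dots,\Gamma^d,\chi\in C^{1,1}(\Rd;\Sd)$ and put $\nabla^2u=u_{xx}-\sum_l\Gamma^lu_{x^l}$. For $M\in\Sd$, let $\Lambda[M]\in\mathbb R^n$ list the eigenvalues of $E^*ME$ in the real case, and those of the Hermitian matrix $\frac12(E^*ME+JE^*MEJ^*)$ in the complex case. For $1\le k\le n$, let $S_k$ be the $k$th elementary symmetric polynomial and $\mathcal C_k=\{S_1>0,\dots,S_k>0\}$.

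\begin{corollary}\label{cor}
Let $E,E^{-1},g\in C^{1,1}$, let $\varphi\ge0$ be Lipschitz and semiconvex on $\bar D$, and suppose that $\Lambda[-\nabla^2\psi]\in\mathcal C_k$ on $\bar D$. Then there is exactly one $u\in C^{1,1}_{loc}(D)\cap C^{0,1}(\bar D)$ with $u=g$ on $\partial D$ and
\[
\Lambda[\nabla^2u+\chi]\in\bar{\mathcal C}_k,\qquad S_k(\Lambda[\nabla^2u+\chi])=\varphi^k\qquad\text{a.e. in }D.
\]
Moreover, $\psi\|u_{xx}\|$ is bounded.
\end{corollary}

For smooth $E$, suitable choices of $\Gamma^l$ give the covariant Hessian of the metric $(EE^*)^{-1}$ and, up to a constant factor, the complex Hessian of the almost complex structure $EJE^{-1}$.

\section{Outline and strategy of the proofs}\label{s3}

Section \ref{s4} reduces Theorems \ref{t1} and \ref{t2} to a priori estimates for solutions $u\in C^2(\bar D)$. We regard $u_{(\xi)}$ and $u_{(\xi)(\xi)}$ as functions of $(x,\xi)$ and apply the maximum principle with the generator of the state process and one of its quasiderivatives, in the sense of Krylov \cite{K89}. Since $u$ is only $C^2$, this is done through difference quotients in Section \ref{s5}.

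The main work is the construction, in Section \ref{s6}, of a single barrier comparable to $|\xi|^2+\psi_{(\xi)}^2/\psi$ in all of $D$. In the interior, a steep weight $e^{\Psi(\psi)}$ produces an arbitrarily large artificial discount, but also an error quadratic in $\Psi'$. We cancel this error by rotating the control. The cancellation has room to spare over $\mathbb R$ and is exact over $\mathbb C$. This step plays the role of the exponential test functions used for Hessian equations, for example in \cite{Gu,CTW}.

Near the boundary we use a time change and a rotation that follows the normal. These devices and the weight $|\xi|^2+\psi_{(\xi)}^2/\psi$ come from \cite{K93}, \cite[Lemma 7.1]{Z1} and, in the unitary case, \cite{Z2}. The variation of $\Sigma^\alpha$ adds an error of the critical size $|\xi|^2/\psi$. A second rotation makes it subcritical. That rotation may be arbitrarily fast, but its effect on $\sigma^\omega$ is bounded.

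Sections \ref{s7} and \ref{s8} complete the estimates. Auxiliary terms of Bernstein type replace the Girsanov transformation of \cite{Z1}. Section \ref{s9} treats the examples and the corollary.

\section{Reduction to a priori estimates}\label{s4}

We use two known facts. First, adding $\ve\psi$ to a supersolution of \eqref{B} makes it strict, and $\sigma^\omega,b^\omega,c^\omega,f^\omega$ are Lipschitz uniformly in $\omega$. Hence the comparison principle holds \cite[Example 3.6 and Section 5.C]{CIL}: an upper semicontinuous subsolution lies below a lower semicontinuous supersolution in $\bar D$ if it does so on $\partial D$.

Second, consider a uniformly elliptic Bellman equation in a bounded $C^3$ domain, with $c^\omega\ge0$, with coefficients and free terms bounded in $C^{0,1}$, and with smooth $g$. It has a solution in $C^2(\bar D)$. This is the Evans--Krylov theorem in the form due to Safonov \cite{Sa}.

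Call the data \emph{regular} if the following conditions hold.
\begin{enumerate}
\item[(R1)] $A$ is a compact metric space, and $E,\Sigma^\alpha,\mathbf b^\alpha,\mathbf c^\alpha,g$ are smooth. These functions, their derivatives, and $\mathbf f^\alpha$ are jointly continuous in $\alpha$ and the other variables.
\item[(R2)] $\Sigma^\alpha=(s^\alpha,T^\alpha)$ in block form, with $T^\alpha=0$ on $\mathcal U$. The block $s^\alpha\in\Sd$ is uniformly positive definite on $\Rd$ and, in the complex case, commutes with $J$.
\end{enumerate}

\begin{lemma}\label{reg}
For data as in Theorem \ref{t1} or \ref{t2}, there is a sequence of regular data satisfying the same hypotheses, with $2\psi$ in place of $\psi$ and with $K_0,d_1$ increased by controlled amounts. Their Hamiltonians converge locally uniformly, their boundary data converge uniformly, and their constants $\mu$ converge, in each case to the original ones.
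\end{lemma}

\begin{proof}
Take $\vartheta\in C_0^\infty(\mathcal U)$ equal to $\pi/2$ within distance $1/(2K_0)$ of $\partial D$. Replace $\Sigma=\Sigma^\alpha$ by
\[
\big((\Sigma\Sigma^*)^{1/2}\sin\vartheta,\ \Sigma\cos\vartheta\big).
\]
In the complex case, use $2^{-1/2}(\Sigma,J\Sigma)\cos\vartheta$ as the second block. This leaves $\Sigma\Sigma^*$, and hence the equation, unchanged.

Now mollify $E,\Sigma^\alpha,\mathbf b^\alpha,\mathbf c^\alpha,g$ at scale $1/j$, and add $I/j$ to the first block. In the complex case $\Sigma\Sigma^*$ still commutes with $J$. For large $j$ we have (R2), with a larger $K_0$, and $L^\omega\psi\le-1/2$. Finally, take the closure of the family $(\Sigma^\alpha,\mathbf b^\alpha,\mathbf c^\alpha,\mathbf f^\alpha)$, in $C^\infty_{loc}$ for the first three entries and in $C_{loc}$ for the last. It is compact by the Arzel\`a--Ascoli theorem, and passing to it changes neither the Hamiltonian nor the hypotheses.
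\end{proof}

For regular data, \eqref{B} has a solution $u\in C^2(\bar D)$, and comparison gives $|u|\le K_0+K_0\psi\le N$. Suppose that \eqref{e1} is known for such solutions. Since $\psi$ is comparable to $\dist(\cdot,\partial D)$, the solutions for the sequence in Lemma \ref{reg} are then bounded in $C^{1/2}(\bar D)$. By stability and comparison, they converge uniformly to the unique viscosity solution $v$. The bounds \eqref{e1}--\eqref{e3} and $|u_x|\le N$ pass to the limit in distributions.

It therefore suffices to prove these bounds for $u$. We assume that the data are regular until the last two steps of Section \ref{s8}. The constants $K$ and $N$ never depend on the lower bound in (R2) or on the extra smoothness in (R1).

\section{Quasiderivatives and an auxiliary convergence result}\label{s5}

Fix $x\in D$, $\xi\in\Rd$ and $\omega=(\alpha,q)$. A \emph{variation} is a pair $(r,R)$, where $r\in\mathbb R$ and $R(h)$ is a smooth curve in $G$ with $R(0)=I$. Put
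\[
\sigma(h)=\sigma^{(\alpha,R(h)q)}(x+h\xi),
\]
and define $a(h),b(h),c(h),f(h)$ likewise. We omit the argument at $h=0$ and denote derivatives there by dots. The chain rule gives
\begin{equation}\label{chain}
\begin{aligned}
\|\dot a\|+|\dot b|+|\dot c|&\le K(|\xi|+\|\dot\sigma\|),\\
\|\ddot a\|+|\ddot b|+|\ddot c|&\le K(|\xi|^2+\|\dot\sigma\|^2+\|\ddot\sigma\|).
\end{aligned}
\end{equation}
All variations used below will satisfy
\begin{equation}\label{tame}
\|\dot\sigma\|\le N|\xi|,\qquad\|\ddot\sigma\|\le N|\xi|^2.
\end{equation}

The coefficients of the corresponding quasiderivative are
\[
\sigma'=r\sigma+\dot\sigma,\qquad b'=2rb+\dot b.
\]
On $\Rd\times\Rd$, let $X_k$ and $X_0$ be the derivatives in the constant directions $(\sigma_k,\sigma_k')$ and $(b,b')$. Set
\[
\cL=\tfrac12\sum_{k\ge1}X_k^2+X_0,
\]
and let $X\phi$ be the row $(X_k\phi)_{k\ge1}$. These expressions are always evaluated at the base point $(x,\xi)$. On functions of $x$ alone, $\cL=L^\omega$. If a $C^2$ function $\phi$ has a local minimum at $(x,\xi)$, then $\cL\phi\ge0$.

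Call $\omega$ \emph{optimal at $x$} if $L^\omega u=c^\omega u-f^\omega$ at $x$. Optimal controls exist by compactness. Write $u^h(x,\xi)=u(x+h\xi)$ and
\[
\Delta^1_\ve=\frac{u^\ve-u^0}{\ve},\qquad
\Delta^2_\ve=\frac{u^\ve-2u^0+u^{-\ve}}{\ve^2},\qquad
\partial_i^\ve u(x)=\frac{u(x+\ve e_i)-u(x)}\ve.
\]

\begin{lemma}\label{diff}
Suppose that $(x_\ve,\xi_\ve,\omega_\ve)\to(x,\xi,\omega)$ along a sequence $\ve\downarrow0$, where $x\in D$ and $\omega_\ve$ is optimal at $x_\ve$. Let $(r,R)$ satisfy \eqref{tame} at $(x,\xi,\omega)$. Let $\cL_\ve$ be the operator given by the same pair $(r,R)$ at $(x_\ve,\xi_\ve,\omega_\ve)$. Then $\omega$ is optimal at $x$, the coefficients of $\cL_\ve$ tend to those of $\cL$, and
\begin{equation}\label{d1}
\varlimsup\cL_\ve\Delta_\ve^1\le cu_{(\xi)}+N(|\xi|+|r|).
\end{equation}
If the hypotheses of Theorem \ref{t2} hold and $|u_x|\le N$, then, with $Z=\|u_{xx}(x)\sigma\|$,
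\begin{align}
\varlimsup\cL_\ve\Delta_\ve^2&\le cu_{(\xi)(\xi)}+N(|\xi|^2+r^2)+N|\xi|(|\xi|+|r|)Z,\label{d2}\\
\varlimsup\cL_\ve\partial_i^\ve u&\le N(1+Z).\label{d3}
\end{align}
\end{lemma}

\begin{proof}
The first two assertions follow from (R1). Work at $(x_\ve,\xi_\ve,\omega_\ve)$. Uniformly in $\ve$,
\begin{align*}
(1+hr)\sigma(h)&=\sigma+h\sigma'+\tfrac12h^2\sigma''+O(h^3),&\sigma''&=2r\dot\sigma+\ddot\sigma,\\
(1+hr)^2b(h)&=b+hb'+\tfrac12h^2b''+O(h^3),&b''&=2r^2b+4r\dot b+\ddot b.
\end{align*}
Put $F(h)=c(h)u^h-f(h)$. At the point $x_\ve+h\xi_\ve$, the control $(\alpha_\ve,R(h)q_\ve)$ satisfies $Lu\le F(h)$. Multiply this inequality by $(1+hr)^2$. As $u_{xx}$ is continuous, we obtain
\begin{equation}\label{basic}
\cL_\ve u^h\le(1+hr)^2F(h)-\tfrac12h^2\big[\tr((\sigma'')^*u_{xx}\sigma)+u_{(b'')}\big]+o(h^2).
\end{equation}
By optimality, $\cL_\ve u^0=F(0)$. Since $|F|\le N$ and, by \eqref{chain} and \eqref{tame},
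\[
\varlimsup\ve^{-1}(F(\ve)-F(0))\le cu_{(\xi)}+N|\xi|,
\]
we get \eqref{d1}.

Under the additional hypotheses, $\varlimsup\ve^{-1}|F(\ve)-F(-\ve)|\le N|\xi|$. Also,
\[
\varlimsup\ve^{-2}\big(F(\ve)-2F(0)+F(-\ve)\big)\le cu_{(\xi)(\xi)}+N|\xi|^2.
\]
For the term $f$ here, first use the Lipschitz bound to replace $a(\pm\ve)$ by $a\pm\ve\dot a$, and then use semiconvexity. Adding \eqref{basic} for $h=\pm\ve$ gives \eqref{d2}.

Finally, apply \eqref{basic} with $\xi_\ve=e_i$, $r=0$ and $R\equiv I$. At $h=\ve$ its left side is
\[
L^{\omega_\ve}[u(\cdot+\ve e_i)](x_\ve)+\ve\big[\tr(\dot\sigma^*u_{xx}\sigma)+u_{(\dot b)}\big]+o(\ve),
\]
where now $\|\dot\sigma\|+|\dot b|\le K$. This proves \eqref{d3}.
\end{proof}

\section{Construction of the barriers}\label{s6}

Let $\B(x,\xi)\ge|\xi|^2/N$ be a quadratic form in $\xi$ with coefficients in $C^2(D)$, and let $Y$ be the row vector $\frac12\B_\xi^*\sigma$. We call $\B$ \emph{admissible} if at every $(x,\xi,\omega)$ there is a variation satisfying \eqref{tame} and
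\begin{equation}\label{adm}
\B\le N(|\xi|^2+r^2),\qquad\cL\B\le-N^{-1}(|\xi|^2+r^2)+N|Y|^2.
\end{equation}
These conditions are preserved under $(\xi,r,R(h))\mapsto(t\xi,tr,R(th))$ for $t\ge0$, so we may normalize $\xi$.

In this section we write
\[
y=E(x)^{-1}\xi,\quad\nu=E^*\psi_x,\quad\bar\sigma=q\Sigma^\alpha(x),\quad w=y^*\bar\sigma,\quad z=\psi_{(\sigma)}=\nu^*\bar\sigma.
\]
Viewing $y$ as a function of $(x,\xi)$ and using \eqref{chain}, we find for any variation
\begin{equation}\label{y}
Xy=r\bar\sigma+E^{-1}\dot\sigma+O(|\xi|),\qquad\cL y=O(|\xi|+|r|+\|\dot\sigma\|).
\end{equation}

We begin with the interior.

\begin{lemma}\label{int}
There is $K_1\ge1$, depending only on $K_0,d,d_1,D$, with the following property. Let $\Psi$ be a $C^2$ function which at the point $\psi(x)$ satisfies
\begin{equation}\label{Psi}
\Psi'\ge K_1,\qquad\Psi''\le-K_1\Psi'.
\end{equation}
Then for all $\xi,\omega$ there is a variation with $r=0$, $R(h)=e^{hP}$ and $\|P\|\le K\Psi'|\xi|$ such that
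\[
\cL\big(e^{\Psi(\psi)}|y|^2\big)\le e^{\Psi(\psi)}\big(-|y|^2+K(\Psi')^4|w|^2\big).
\]
\end{lemma}

\begin{proof}
Assume $|y|=1$. Put $\zeta=\frac12\Psi'\nu$, $\hat z=\zeta^*\bar\sigma=\frac12\Psi'z$ and $P_0=\zeta y^*-y\zeta^*$. Take $P=P_0$ in the real case and $P=P_0+JP_0J^*$ in the complex case. Then $e^{hP}\in G$, and $P_0\bar\sigma=\zeta w-y\hat z$. In the complex case,
\[
JP_0J^*\bar\sigma=(J\zeta)(Jy)^*\bar\sigma-(Jy)(J\zeta)^*\bar\sigma.
\]
Since $\bar\sigma\bar\sigma^*$ commutes with $J$, we have $|(Jy)^*\bar\sigma|=|w|$ and $|(J\zeta)^*\bar\sigma|=|\hat z|$.

Let $V=-y\hat z$ in the real case and $V=-y\hat z-(Jy)(J\zeta)^*\bar\sigma$ in the complex case. As $Jy\perp y$, in both cases
\begin{equation}\label{V}
y^*V=-\hat z,\qquad\|V\|^2\le2|\hat z|^2.
\end{equation}
Put $\varkappa=1+|\zeta||w|$. Since $E^{-1}\dot\sigma=P\bar\sigma+O(1)$, \eqref{y} gives $Xy=V+O(\varkappa)$ and $\cL y=O(\varkappa+|\hat z|)$. Therefore
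\begin{align*}
e^{-\Psi}\cL(e^\Psi|y|^2)&=\Psi'L^\omega\psi+\tfrac12\Psi''|z|^2+2(y,\cL y)\\
&\quad+2|\hat z|^2+\|Xy\|^2+4(\hat z,y^*Xy)\\
&\le-\Psi'\big(1+\tfrac12K_1|z|^2\big)+K(\varkappa^2+\varkappa|\hat z|),
\end{align*}
because $2|\hat z|^2+\|V\|^2+4(\hat z,y^*V)\le0$ by \eqref{V}.

Since $|\zeta|+|\hat z|\le K\Psi'$ and $\Psi'\ge1$, the last term is at most
\[
K\big(1+\Psi'|z|+(\Psi')^4|w|^2\big),
\]
with $K$ independent of $K_1$. Now use $K|z|\le\frac12(1+K^2|z|^2)$ and take $K_1=K^2+2K+2$.
\end{proof}

Set
\[
\Psi_0(t)=K_2(1-e^{-2K_1t}),\qquad l(t)=\log\frac t{1+t^{1/4}},\qquad\Psi_1=\Psi_0+l,
\]
where $K_2$ is so large that $\Psi_0'\ge K_1$ on $[0,K_0]$. Both $\Psi_0$ and $\Psi_1$ satisfy \eqref{Psi} on $(0,K_0]$. For $\Psi_1$, observe that $tl'$ is decreasing with values in $(0,1)$. Hence $l''\le-l'/t$, and
\[
\Psi_1''+K_1\Psi_1'\le-K_1\Psi_0'+(K_1-1/t)l'\le0,
\]
since $l'<K_1\le\Psi_0'$ whenever $1/t<K_1$.

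Lemma \ref{int} shows that
\[
\B_0=e^{\Psi_0(\psi)}|y|^2
\]
is admissible, as $Y=e^{\Psi_0}w$ for this form.

The next lemma is the place where Assumption \ref{a3} is used, through (R2).

\begin{lemma}\label{mat}
Let $s(h)$, $h\in\mathbb R$, be a smooth curve of positive definite $n\times n$ matrices, real symmetric in the real case and Hermitian in the complex case, whose second derivative is bounded by $K$. Then there is a smooth curve $U(h)\in G$ with $U(0)=I$ such that $\tilde s(h)=U(h)s(h)$ satisfies
\[
|\tilde s'(0)^*\eta|^2\le K(s(0)\eta,\eta)\quad(\eta\in\Rd),\qquad\|\tilde s''(0)\|\le K.
\]
\end{lemma}

\begin{proof}
Conjugating by an element of $G$, we may assume $s=s(0)=\diag(s_1,\dots,s_n)$. A nonnegative function $\phi$ on $\mathbb R$ satisfies Glaeser's inequality $\phi'(0)^2\le2\phi(0)\sup|\phi''|$. Apply it to $(s(h)\eta,\eta)$ with $\eta=e_i\pm e_j$ and, in the complex case, $\eta=e_i\pm\sqrt{-1}e_j$. Polarization yields
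\[
|\dot s_{ij}|\le K\sqrt{s_i+s_j}.
\]

For a matrix $M$, define the skew-adjoint matrix $\Pi(M)$ by
\[
\Pi(M)_{ij}=\frac{s_i\overline{M_{ji}}-s_jM_{ij}}{s_i^2+s_j^2}.
\]
Then
\begin{equation}\label{proj}
(M+\Pi(M)s)_{ij}=\frac{s_i^2M_{ij}+s_is_j\overline{M_{ji}}}{s_i^2+s_j^2}.
\end{equation}
Let
\[
P=\Pi(\dot s),\qquad M=\ddot s+2P\dot s+P^2s,\qquad U(h)=\exp\big(hP+\tfrac12h^2\Pi(M)\big).
\]
Thus $\tilde s'(0)=\dot s+\Pi(\dot s)s$ and $\tilde s''(0)=M+\Pi(M)s$. By \eqref{proj},
\[
|\tilde s'(0)_{ij}|\le Ks_i(s_i+s_j)^{-1/2}\le K\sqrt{s_i},
\]
which is the first assertion.

Next, $|P_{ij}|\le K(s_i+s_j)^{-1/2}$, so
\[
|M_{ij}|\le K+K\sum_k\bigg(\frac{\sqrt{s_k+s_j}}{\sqrt{s_i+s_k}}+\frac{s_j}{\sqrt{(s_i+s_k)(s_k+s_j)}}\bigg)\le K\big(1+\sqrt{s_j/s_i}\big).
\]
Using \eqref{proj} again, we get
\[
|\tilde s''(0)_{ij}|\le K\,\frac{s_i^2+s_i^{3/2}s_j^{1/2}+s_is_j}{s_i^2+s_j^2}\le K.\qedhere
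\]
\end{proof}

We note that $\psi\ge\dist(\cdot,\partial D)^2/K$. Indeed, on a ball $\{|x-x_0|<\varrho\}\subset D$, the function $\psi-K^{-1}(\varrho^2-|x-x_0|^2)$ has negative image under $L^\omega$ for large $K$, so it has no interior minimum. Hence there is $\lambda_0=1/K$ such that $x\in\mathcal U$ and $|\nu|\ge1/K$ whenever $0<\psi(x)\le\lambda_0$.

\begin{lemma}\label{rot}
Let $0<\psi(x)\le\lambda_0$. For all $\xi,\omega$ there is a curve $R$ for which \eqref{tame} holds with a constant $K$ and, for every $r$,
\[
X\psi_{(\xi)}=rz+\rho,\qquad|\rho|^2\le K|z||\xi|^2,\qquad\cL\psi_{(\xi)}=2rL^\omega\psi+O(|\xi|).
\]
\end{lemma}

\begin{proof}
Let $|\xi|=1$. Since $G$ is transitive on spheres, there is $P$ in its Lie algebra such that $\nu_{(\xi)}-P\nu=\kappa\nu$, with $\kappa\in\mathbb R$ and $\|P\|+|\kappa|\le K$. Apply Lemma \ref{mat} to $s(h)=s^\alpha(x+h\xi)$, and put $R(h)=e^{hP}qU(h)q^{-1}$. For small $h$,
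\[
\sigma(h)=E(x+h\xi)e^{hP}q\,(\tilde s(h),0),
\]
so \eqref{tame} holds. Omitting the zero block, we have $X\psi_{(\xi)}=rz+\rho$ with
\[
\rho=\frac d{dh}\Big[\nu(x+h\xi)^*e^{hP}q\tilde s(h)\Big]_{h=0}=\kappa z+(q^*\nu)^*\tilde s'(0).
\]
As $|s(0)q^*\nu|=|z|\le K$, Lemma \ref{mat} gives $|\rho|^2\le K|z|$. Finally,
\[
\cL\psi_{(\xi)}=\sum_k\psi_{(\sigma_k)(\sigma_k')}+\psi_{(b')}+O(1)=2rL^\omega\psi+O(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{bar}
There are $K_3\ge1$ and $\delta\in(0,1]$, depending only on $K_0,d,d_1,D$, such that
\[
\B_1=\beta(\psi)|y|^2+\frac{\psi_{(\xi)}^2}{m(\psi)}
\]
is admissible, where
\[
\beta(t)=e^{\Psi_1(t)}+\delta(1+t^{1/4}),\qquad m(t)=K_3^{-1}\log(1+t/\delta).
\]
Moreover, $\B_1$ is comparable, up to a factor $N$, to $|\xi|^2+\psi_{(\xi)}^2/\psi$.
\end{lemma}

\begin{proof}
We choose $K_3$, then a width $\lambda\le\lambda_0$, and then $\delta$. The constants $K$ in this proof are independent of all three. Write $t=\psi(x)$, $\theta=t+\delta$ and $p=\psi_{(\xi)}$.

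\emph{Step 1: the region $t\le\lambda$.} Near $0$, $e^{\Psi_1(t)}$ is an analytic function of $t^{1/4}$, with expansion $t-t^{5/4}+O(t^{3/2})$. Hence, for $t$ small independently of $\delta\in(0,1]$,
\begin{equation}\label{beta}
\begin{gathered}
\tfrac12\theta\le\beta\le2\theta,\qquad\tfrac14\theta t^{-3/4}\le\beta'\le\theta t^{-1},\\
|\beta'-1|\le2\theta t^{-3/4},\qquad\beta''\le-\tfrac3{16}\theta t^{-7/4}.
\end{gathered}
\end{equation}
Take $R$ from Lemma \ref{rot} and $r=pm'/m$. Since $m'=1/(K_3\theta)$,
\[
p/m=K_3\theta r,\qquad Y=\beta w+K_3\theta rz.
\]
By \eqref{y}, $X|y|^2=2rw+O(|y|^2)$ and $\cL|y|^2\le K(|y|^2+r^2)$. Together with \eqref{beta} and Assumption \ref{a1}, this gives
\begin{equation}\label{b1}
\begin{aligned}
\cL(\beta|y|^2)&\le\theta|y|^2\big[-\tfrac14t^{-3/4}-\tfrac3{32}t^{-7/4}|z|^2+Kt^{-1}|z|+K\big]\\
&\quad+K\theta r^2+2\beta'r(z,w).
\end{aligned}
\end{equation}
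We split the last term into two parts. First,
\begin{equation}\label{b2}
2(\beta'-1)r(z,w)\le\theta r^2+K\theta t^{-3/2}|z|^2|y|^2.
\end{equation}
Second, by the formula for $Y$,
\begin{equation}\label{b3}
\begin{aligned}
2r(z,w)&=\frac2\beta(rz,Y)-\frac{2K_3\theta}\beta r^2|z|^2\\
&\le\frac{|Y|^2}{K_3\theta\beta}-\frac{K_3\theta}{\beta}r^2|z|^2\le\frac{2|Y|^2}{\delta^2}-\frac{K_3}2r^2|z|^2.
\end{aligned}
\end{equation}

For the other summand of $\B_1$, we have $Xp-(p/m)Xm=\rho$, $m''=-1/(K_3\theta^2)$ and $m\ge t/(K_3\theta)$. Thus
\begin{equation}\label{b4}
\begin{aligned}
\cL\frac{p^2}m&=\frac{2p}m\cL p-\frac{p^2}{m^2}\big(m'L^\omega\psi+\tfrac12m''|z|^2\big)+\frac{|\rho|^2}m\\
&=3K_3\theta r^2L^\omega\psi+O(K_3\theta|r||y|)+\frac{K_3}2r^2|z|^2+\frac{|\rho|^2}m\\
&\le-2K_3\theta r^2+\frac{K_3}2r^2|z|^2+KK_3\theta|y|^2(1+t^{-1}|z|).
\end{aligned}
\end{equation}
When \eqref{b1}--\eqref{b4} are combined, the terms in $r^2|z|^2$ cancel. Using $2t^{-1}|z|\le t^{-1/2}+t^{-3/2}|z|^2$, we arrive at
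\begin{align*}
\cL\B_1&\le(K-2K_3)\theta r^2+2\delta^{-2}|Y|^2\\
&\quad-\theta|y|^2\Big[\big(\tfrac14-KK_3t^{1/4}\big)t^{-3/4}+\big(\tfrac3{32}-KK_3t^{1/4}\big)t^{-7/4}|z|^2\Big].
\end{align*}
Fix $K_3=K\ge1$, and then fix $\lambda$ small. For all $t\le\lambda$ and all $\delta\in(0,1]$ we obtain
\[
\cL\B_1\le-\delta(|y|^2+r^2)+2\delta^{-2}|Y|^2.
\]

\emph{Step 2: the region $t\ge\lambda$.} Use the variation of Lemma \ref{int} for $\Psi_1$. It does not depend on $\delta$. It satisfies \eqref{tame} and $\|\sigma'\|+|b'|\le N|\xi|$ with constants independent of $\delta$.

As $\delta\downarrow0$, the functions $\delta(1+t^{1/4})$ and $1/m(t)$ tend to zero in $C^2[\lambda,K_0]$. Hence
\[
\big|\cL(\B_1-e^{\Psi_1}|y|^2)\big|\le o(1)|\xi|^2,\qquad|Y-e^{\Psi_1}w|\le o(1)|\xi|,
\]
at a rate depending only on $K_0,d,d_1,D$. Lemma \ref{int} now gives the second inequality in \eqref{adm} for small $\delta$. Fix such a $\delta$.

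The first inequality in \eqref{adm} is clear for $t\ge\lambda$. For $t\le\lambda$ it follows from $p^2/m=m(K_3\theta r)^2$. Finally, with $\delta$ fixed, $\beta$ is comparable to $1$ and $m$ to $t$ on $(0,K_0]$.
\end{proof}

\section{Proof of Theorem \ref{t1}}\label{s7}

Let $\B=\B_1$, let $N_1$ be a constant for which \eqref{adm} holds, and consider
\[
W(x,\xi)=u_{(\xi)}(x)+\B(x,\xi)-N_1u^2(x)\qquad\text{on }D\times\Rd.
\]
We claim that $W\ge-N$. Since $W$ is coercive in $\xi$, some minimizing sequence converges to a point $(x,\xi)\in\bar D\times\Rd$.

Suppose that $x\in\partial D$. As $\B_1$ is bounded along the sequence, $\psi_{(\xi)}(x)=0$. Then $u_{(\xi)}(x)=g_{(\xi)}(x)$, and
\[
\inf W\ge-K|\xi|+|\xi|^2/N-N\ge-N.
\]

Suppose that $x\in D$. The functions
\[
W_\ve(x',\xi')=(\Delta_\ve^1+\B-N_1u^2)(x',\xi')+|x'-x|^4+|\xi'-\xi|^4
\]
are $C^2$ near $(x,\xi)$ and have local minima $(x_\ve,\xi_\ve)\to(x,\xi)$. Choose $\omega_\ve$ optimal at $x_\ve$, and pass to a sequence along which $\omega_\ve\to\omega$. Take the variation provided by admissibility at $(x,\xi,\omega)$. From $\cL_\ve W_\ve\ge0$ and \eqref{d1},
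\[
0\le cu_{(\xi)}+N(|\xi|+|r|)-N_1^{-1}(|\xi|^2+r^2)+N_1|Y|^2-N_1L^\omega(u^2).
\]
At the minimum, $u_x=-\B_\xi$. Therefore $u_{(\xi)}=-2\B\le0$ and $u_{(\sigma)}=-2Y$. Since $\omega$ is optimal,
\[
L^\omega(u^2)=|u_{(\sigma)}|^2+2u(cu-f)\ge4|Y|^2-N.
\]
It follows that $|\xi|^2+r^2\le N$. Hence $\B(x,\xi)\le N$, and $\inf W=-\B-N_1u^2\ge-N$. The claim is proved.

Thus $tu_{(\xi)}+t^2\B_1\ge-N$ for all $x$, $\xi$ and real $t$, which means that $u_{(\xi)}^2\le N\B_1$. This is \eqref{e1} for $u$, and Section \ref{s4} completes the proof.\qed

\section{Proof of Theorem \ref{t2}}\label{s8}

\emph{Step 1: the global gradient bound.} Comparison with $g\pm N\psi$ gives $|u-g|\le N\psi$, so $|u_x|\le N$ on $\partial D$. Repeat Section \ref{s7} with $\B=\B_0$, using this bound in the boundary case. We obtain $|u_x|\le N_0$ in $D$, with $N_0$ depending only on $K_0,d,d_1,D$.

\emph{Step 2: the lower bound.} Put
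\[
\Phi=\sum_i(N_0-u_{x^i})^2,\qquad M=\sup_{x\in D,\ |\xi|=1}\frac{\Phi(x)-u_{(\xi)(\xi)}(x)}{\B_1(x,\xi)}<\infty.
\]
For \eqref{e2} it suffices to show that $M\le N$, so assume $M\ge1$. Let a maximizing sequence converge to $(x,\xi)$, with $|\xi|=1$.

If $x\in\partial D$, then $\B_1$ is bounded along the sequence, so $\xi$ is tangent to $\partial D$. At $x$ we have $(u-g)_x=\kappa\psi_x$ with $|\kappa|\le N$, and therefore $(u-g)_{(\xi)(\xi)}=\kappa\psi_{(\xi)(\xi)}$. Hence $M\le N$.

If $x\in D$, then
\[
W=u_{(\xi)(\xi)}-|\xi|^2\Phi+M\B_1
\]
is nonnegative on $D\times\Rd$ and vanishes at $(x,\xi)$. Form $W_\ve$ by replacing $u_{(\xi)(\xi)}$ with $\Delta_\ve^2$, replacing $\Phi$ with $\Phi_\ve=\sum_i(N_0-\partial_i^\ve u)^2$, and adding the quartic penalty of Section \ref{s7}. Choose $x_\ve,\xi_\ve,\omega_\ve,\omega$ and the variation as there. Then $\cL_\ve W_\ve\ge0$.

Let $Z=\|u_{xx}(x)\sigma\|$. Since $0\le N_0-\partial_i^\ve u\le2N_0$, the one-sided bound \eqref{d3} gives
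\begin{align*}
\varliminf\cL_\ve\Phi_\ve&=\varliminf\sum_i\Big[|(\partial_i^\ve u)_{(\sigma)}|^2-2(N_0-\partial_i^\ve u)\cL_\ve\partial_i^\ve u\Big]\\
&\ge Z^2-N(1+Z).
\end{align*}
Also $\varlimsup|(\Phi_\ve)_{(\sigma)}|\le NZ$, while $X|\xi|^2$ and $\cL|\xi|^2$ are bounded by $N(1+|r|)$. By the product rule,
\[
\varliminf\cL_\ve(|\xi|^2\Phi_\ve)\ge Z^2-N(1+|r|)(1+Z).
\]
At $(x,\xi)$ we have $cu_{(\xi)(\xi)}=c(\Phi-M\B_1)\le N$. Combining these facts with \eqref{d2}, \eqref{adm} and Young's inequality, we get
\[
\tfrac12Z^2+\frac M{N_1}(1+r^2)\le N(1+r^2)+N_1M|Y|^2.
\]
On the other hand, $W_\xi=0$ at $(x,\xi)$ gives $MY=\Phi\xi^*\sigma-\xi^*u_{xx}\sigma$. Hence $M|Y|\le N+Z$, and
\[
\tfrac12Z^2+\frac M{N_1}(1+r^2)\le N(1+r^2)+\frac NM(1+Z^2).
\]
This forces $M\le N$. By Section \ref{s4}, assertion (i) is proved.

\emph{Step 3: the upper bound.} Fix $x$ and $\alpha$. Let $H_1\ge\dots\ge H_d$ be the eigenvalues of $H=E^*u_{xx}E$, and let $t_1\ge\dots\ge t_d\ge0$ be those of $\Sigma^\alpha(\Sigma^\alpha)^*$. The equation and Step 1 give
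\begin{equation}\label{up}
\tr\big(q\Sigma^\alpha(\Sigma^\alpha)^*q^*H\big)\le N\qquad\text{for all }q\in G.
\end{equation}
By Step 2, $H+N\psi^{-1}I\ge0$. Choose $q$ that maps a unit eigenvector for $t_1$ to one for $H_1$. Then \eqref{up} yields $t_1H_1\le N/\psi$. As $t_1\ge\|\Sigma^\alpha\|^2/d$ and $\alpha$ is arbitrary, this is \eqref{e3}.

\emph{Step 4: solvability and uniqueness.} We return to the original data and assume $\mu>0$. By \eqref{e2} and \eqref{e3}, $v\in C^{1,1}_{loc}(D)$. Being a viscosity solution, $v$ satisfies the equation at each point of twice differentiability, hence almost everywhere.

Let $\tilde v$ be another solution in the class of (ii), and put $\phi=\tilde v-v-\ve\psi$. Then
\[
\sup_\omega(L^\omega-c^\omega)\phi\ge\ve\qquad\text{a.e. in }D.
\]
By Jensen's lemma \cite[Lemma A.3]{CIL}, the $C^{1,1}_{loc}$ function $\phi$ cannot have a positive interior maximum. Letting $\ve\downarrow0$ and exchanging the two solutions gives $\tilde v=v$. This proves (ii).

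\emph{Step 5: assertion \textup{(iii)}.} Since $\mu\ge\mu_0>0$, both \eqref{e2} and \eqref{up} hold at almost every point, with $H=E^*v_{xx}E$. By \eqref{e2}, $H\ge-NI$ on the hyperplane $(E^*\psi_x)^\perp$, or on all of $\Rd$ if $\psi_x=0$. The minimax principle gives $H_{d-1}\ge-N$.

Choose $\alpha$ with $t_d=0$ and $t_1\ge\mu_0/(2d)$, and choose an orthogonal $q$ matching the two ordered eigenbases. Then \eqref{up} reads $\sum_{i<d}t_iH_i\le N$. Therefore $t_1H_1\le N$, as required.\qed

\section{Proofs of Theorem \ref{t3} and Corollary \ref{cor}}\label{s9}

\begin{proof}[Proof of Theorem \ref{t3}(i)]
The equation corresponds to $E=I$, $\Sigma=\sqrt2e_1$ and $b=c=f=0$, so Theorem \ref{t2} applies to it. In the spirit of \cite[Example 1]{CNS}, we use a solution depending on one variable.

Choose a smooth $\eta:(0,\infty)\to[0,1]$ with $\eta(2^{-j})=1$ for $j\ge1$ and $\int_0^\infty\eta(t)t^{-1}dt<\infty$. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''=-\eta/t$. Then $v(x)=\phi(1-x^1)$ is smooth in $D$ and solves the equation. Its boundary values $g(\vartheta)=\phi(1-\cos\vartheta)$ are $C^1$, and for $\cos\vartheta\ne1$,
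\[
|g''|=|\phi''\sin^2\vartheta+\phi'\cos\vartheta|\le2+\sup|\phi'|.
\]
So they extend to a $C^{1,1}$ function on $\mathbb R^2$. At $(1-2^{-j},0)$ we have $\psi v_{x^1x^1}=-2+2^{-j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(ii)]
Write the points of $\mathbb H^2$ as $(x,y)$. Let $E=I$, let $\Sigma$ be the orthogonal projection onto $\mathbb H\times\{0\}$, and take
\[
b=(0,27y/\gamma),\qquad c=f=0,\qquad g=-|y|^2,
\]
cut off away from $\bar D$. Then $L^\omega=\frac12\Delta+(27/\gamma)(y,\partial_y)$, where $\Delta$ is the Laplacian along a quaternionic line $\{(k_1h,k_2h):h\in\mathbb H\}$ with $|k_1|^2+|k_2|^2=1$. We have $L^\omega\psi\le-4$ and $\mu=4$. Perron's method, with the barriers $g\pm C\psi$ for large $C$, gives a unique viscosity solution $v\in C(\bar D)$.

Let $\phi=\frac12-|x|^2$, and consider the Pogorelov type function $\Theta=\phi_+^3|y|^\gamma$. Where $\Theta>0$, let $p_1$ and $p_2$ be the gradients of $\log\phi$ and $\log|y|$ along the line. Since the line has real dimension four,
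\[
|p_1|^2=\frac{4|k_1|^2|x|^2}{\phi^2},\qquad\Delta\log\phi=-\frac{8|k_1|^2}\phi-|p_1|^2,\qquad\Delta\log|y|=2|p_2|^2.
\]
As $9\gamma/(\gamma+2)\le3$, it follows that
\begin{align*}
\frac{\Delta\Theta}\Theta&=-\frac{24|k_1|^2}\phi+6|p_1|^2+6\gamma(p_1,p_2)+\gamma(\gamma+2)|p_2|^2\\
&\ge-\frac{24|k_1|^2}\phi+3|p_1|^2=|k_1|^2\Big(\frac6{\phi^2}-\frac{36}\phi\Big)\ge-54.
\end{align*}
Thus $L^\omega\Theta\ge0$ for all $\omega$ where $\Theta>0$. At a zero of $\Theta$, any test function touching $-\Theta$ from below has a local maximum. Hence $-\Theta$ is a viscosity supersolution in $D$. At boundary points with $\Theta>0$ we have $|y|^2>\frac12>\Theta$, so $-\Theta\ge g$ on $\partial D$. By comparison, $v\le-\Theta$.

The function equal to $0$ on $\{y=0\}$ and to $-1$ elsewhere is upper semicontinuous and lies below $g$ on $\partial D$. It is a subsolution, as one sees by using the line $\mathbb H\times\{0\}$. Therefore
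\[
v(0,0)=0,\qquad v(0,y)\le-|y|^\gamma/8.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We use the standard Bellman form of Hessian equations; compare \cite{Z3}. Let
\[
A=\Big\{\alpha\in\mathbb R^n:\sum_i\alpha_i=1,\ (\alpha,\Lambda)\ge0\text{ for all }\Lambda\in\mathcal C_k\Big\}\subset[0,1]^n,
\]
\[
\gamma(\alpha)=\inf\{(\alpha,\Lambda):\Lambda\in\mathcal C_k,\ S_k(\Lambda)\ge1\}\in[0,1].
\]
The function $S_k^{1/k}$ is concave and homogeneous of degree one on $\bar{\mathcal C}_k$. So the set $\{\Lambda\in\bar{\mathcal C}_k:S_k(\Lambda)\ge\varphi^k\}$ is closed and convex, with recession cone $\bar{\mathcal C}_k$. It is therefore the intersection of the half-spaces $(\alpha,\Lambda)\ge\gamma(\alpha)\varphi$, $\alpha\in A$. The equation says that $\Lambda=\Lambda[\nabla^2u+\chi]$ lies on its boundary, that is,
\[
\inf_{\alpha\in A}\big[(\alpha,\Lambda)-\gamma(\alpha)\varphi\big]=0.
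\]

Put $\Sigma^\alpha=(2\diag\alpha)^{1/2}$ in the real case, and $\Sigma^\alpha=(\diag\alpha)^{1/2}$, acting on $\mathbb C^n$, in the complex case. Then $\min_q\tr(a^{(\alpha,q)}M)$ is the minimum of $(\alpha',\Lambda[M])$ over the permutations $\alpha'$ of $\alpha$. Since $A$ and $\gamma$ are symmetric, the problem is \eqref{B} for $v=-u$, with boundary data $-g$ and
\[
(\mathbf b^\alpha)^l=-\tr(a\Gamma^l),\qquad\mathbf c^\alpha=0,\qquad\mathbf f^\alpha=\gamma(\alpha)\varphi-\tr(a\chi).
\]
Here the terms linear in $a$ are cut off for large $\|a\|$.

By compactness, $\Lambda[-\nabla^2\psi]-\ve(1,\dots,1)\in\mathcal C_k$ on $\bar D$ for some $\ve\in(0,1)$. Thus $\psi/\ve$ satisfies Assumption \ref{a1}. The matrices $\Sigma^\alpha$ are constant and $\mu=2$, so Theorem \ref{t2} applies.
\end{proof}

\end{document}
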